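\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\DD}{\mathscr{D}}
\newcommand{\AL}{\mathfrak{A}_L}
\newcommand{\one}{\mathbf{1}}

\title[Volterra equations with delays of unbounded variation]{Integro-differential Volterra equations with delays of unbounded variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Integro-differential systems with delays are usually realized on an $L^p$ history space under the assumption that the delay kernels have bounded variation. For $1<p<\infty$ and a scalar memory kernel in $W^{1,p}$, we ask when all delay operators that are bounded on continuous functions can be allowed. For the state-delay equation in a Banach space $X$, this is possible for every generator if $X$ has cotype smaller than $p$, or if $p=2$ and $X$ is isomorphic to a Hilbert space. On Bochner spaces $X=L^\sigma(\Omega,W)$, with $\Omega\subset\R^n$ open and $1\le\sigma<\infty$, there are no other cases (for $p=\sigma=2$ we assume that $W$ has the approximation property). For a fixed skew-adjoint generator on a Hilbert space and $p<2$, it is possible exactly when the integer parts of the frequencies form a $\Lambda(p')$ set. Finally, systems with such delays in state, input and output are regular in the Salamon--Weiss sense if $X$ and the output space have cotype smaller than $p$.
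\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

Equations with memory and delay can be solved in spaces of continuous histories or in spaces of $L^p$ histories. The first choice accepts every bounded delay operator \cite{TW}. The second is the one needed in systems theory, and it is known to work only under additional hypotheses.

The first part of this work concerns the equation
\begin{equation}\label{problem}
\begin{cases}
\dot x(t)=Ax(t)+\displaystyle\int_0^t a(t-s)Ax(s)\,ds+Lx_t+f(t),& t\ge0,\\
x(0)=x,\quad x_0=\varphi.
\end{cases}
\end{equation}
Here $A$ generates a $C_0$-semigroup $(T(t))_{t\ge0}$ on a Banach space $X$, and $x_t(\theta)=x(t+\theta)$ for $\theta\in[-r,0]$. We fix $r>0$, $p\in(1,\infty)$ and $a\in W^{1,p}(\R_+,\C)$ throughout. Following El Kadiri, Hadd and Bounit \cite{EHB}, we call \eqref{problem} \emph{well-posed} if
\[
\AL=\begin{pmatrix}A&\delta_0&L\\ a(\cdot)A&\frac{d}{ds}&0\\0&0&\frac d{d\theta}\end{pmatrix}
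\]
generates a $C_0$-semigroup on
\[
\X=X\times L^p(\R_+,X)\times L^p([-r,0],X).
\]
The domain consists of all $(x,f,\varphi)\in D(A)\times W^{1,p}\times W^{1,p}$ with $\varphi(0)=x$, and $\delta_0f=f(0)$.

In \cite{EHB}, well-posedness is proved for $L\varphi=\int_{-r}^0d\mu(\theta)\varphi(\theta)$, where $\mu:[-r,0]\to\mathcal L(X)$ has bounded variation and no mass at zero. Neither $p$ nor the geometry of $X$ plays a role there. In infinite dimensions, however, a Riemann--Stieltjes integral can be bounded on continuous functions without $\mu$ having bounded variation. A delay that depends on position is an example. On $X=L^\sigma(0,1)$, $1<\sigma<\infty$, the operator
\[
(L\varphi)(y)=\int_0^1\varphi(-ry)(\xi)\,d\xi
\]
is a contraction from $C([-r,0],X)$ to $X$, while $\|\mu(\theta)-\mu(\theta')\|=(|\theta-\theta'|/r)^{1/\sigma}$. This raises the following question.

\begin{quote}
\emph{For which $X$, $A$ and $p$ is \eqref{problem} well-posed for every bounded operator $L:C([-r,0],X)\to X$?}
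\end{quote}

The closest earlier results concern $a=0$. If $\dim X<\infty$, Delfour \cite{Del} showed that even boundedness on $W^{1,p}$ suffices. In infinite dimensions, necessary conditions for generation were studied by Kunisch and Schappacher \cite{KS}. B\'atkai and Piazzera \cite{BP} gave a sufficient condition of Miyadera type and verified it for kernels of bounded variation. Vogt and Voigt \cite{VV} went beyond such kernels by assuming that $L$ is dominated by an $L^q$-norm with respect to some measure, which gives well-posedness for a range of $p$. We know of no earlier work that determines the exponents for which every $L$ is allowed.

Let $q(X)$ be the infimum of the cotypes of $X$, with $q(X)=1$ in finite dimensions. We prove in Theorem \ref{thm:positive} that \eqref{problem} is well-posed for all $A$ and $L$ if
\begin{equation}\label{cond}
p>q(X),\qquad\text{or}\qquad p=2\text{ and $X$ is isomorphic to a Hilbert space.}
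\end{equation}
The reason is that domination by a measure is then automatic, by factorization arguments of Pisier and Haagerup. Our main result, Theorem \ref{thm:main}, is the converse for Bochner spaces $X=L^\sigma(\Omega,W)$, including the endpoint $p=q(X)$. When $p=\sigma=2$ it assumes that $W$ has the approximation property. For $X=L^\sigma(\Omega)$ the exact condition is thus
\[
p>\max\{2,\sigma\}\qquad\text{or}\qquad p=\sigma=2 .
\]
In particular, the natural choice $p=\sigma$ works only for $\sigma=2$. The counterexamples are Riemann--Stieltjes integrals with norm-continuous $\mu$, and generation itself fails in them, not just a perturbation estimate.

For an individual generator, smaller exponents may be possible. If $A$ is skew-adjoint on a Hilbert space and $p<2$, Theorem \ref{thm:Lambda} shows that every $L$ is allowed if and only if the integer parts of the frequencies of $A$ form a $\Lambda(p')$ set. It follows that every $p_0\in(1,2]$ is the exact threshold of some generator. For the Schr\"odinger operator on $(0,\pi)$ and $4/3<p<2$, our question turns out to be equivalent to Rudin's problem on the set of squares, which we do not resolve.

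In the second part we add delays in the input and the output. For kernels of bounded variation, the resulting system is regular by \cite{HIR,EHB}. Theorem \ref{thm:regular} extends this to all delay operators bounded on continuous functions when $p>\max\{q(X),q(Y)\}$, where $Y$ is the output space, and also when $p=2$ and all spaces are Hilbert spaces. For $p\ne2$ and a Bochner space $X$, this inequality is necessary (Theorem \ref{thm:converse}).

Section \ref{sec:2} collects the tools from Banach space theory. Section \ref{sec:3} treats well-posedness for all generators, Section \ref{sec:4} contains the spectral criterion, and Section \ref{sec:5} deals with control systems.

\medskip
\noindent{\bf Notation.}
Banach spaces are complex and nonzero, and \emph{Hilbertian} means isomorphic to a Hilbert space. The conjugate exponent of $p$ is $p'$, and $c$ denotes constants that may change from line to line. We put
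\[
\CC(E)=C([-r,0],E),\qquad \CC_0(E)=\{\varphi\in\CC(E):\varphi(0)=0\},
\]
and $\DD(E,F)=\mathcal L(\CC(E),F)$. The left shift is $(S(t)\varphi)(\theta)=\varphi(t+\theta)$, where $\varphi$ is extended by zero. It is a $C_0$-semigroup on $\CC_0(E)$ and on $L^p([-r,0],E)$. For functions on $\R_+$ we write $*$ for convolution and $|g|_t=\sup_{0\le s\le t}\|g(s)\|$. Finite groups carry the uniform probability measure.

A \emph{Bochner space} is a space $X=L^\sigma(\Omega,W)$, where $1\le\sigma<\infty$, $\Omega\subset\R^n$ is open and nonempty, and $W$ is a Banach space. By the isomorphism theorem for nonatomic standard measure spaces and a change of density,
\begin{equation}\label{selfsim}
X\cong L^\sigma(\R,X)\cong\ell^\sigma_d(X)\quad\text{isometrically, for all }d\ge1.
\end{equation}

\section{Some background on delay operators and cotype}\label{sec:2}

Let $\DD_c(E,F)$ be the closure in $\DD(E,F)$ of the operators $M\varphi=\int_{-r}^0k(\theta)\varphi(\theta)\,d\theta$, where $k$ is an $\mathcal L(E,F)$-valued step function. It contains all operators with norm-continuous $k$. For a step kernel, approximation in $L^1$ shows that $\|M\varphi\|\le\|M\|\|\varphi\|_\infty$ also holds for piecewise continuous $\varphi$. Hence $\mu(\theta)=-\int_\theta^0k$ satisfies
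\[
\Big\|\sum_i(\mu(\theta_i)-\mu(\theta_{i-1}))x_i\Big\|\le\|M\|\max_i\|x_i\|
\]
for every partition $(\theta_i)$. Passing to limits, we see that each $M\in\DD_c(E,F)$ is a Riemann--Stieltjes integral with respect to a norm-continuous $\mu$ with $\mu(0)=0$.

A space $F$ has \emph{cotype} $q\in[2,\infty)$ if $(\sum\|y_i\|^q)^{1/q}\le c(\mathbb E\|\sum\varepsilon_iy_i\|^2)^{1/2}$ for all finite families $(y_i)$, where the $\varepsilon_i$ are independent random signs. If $\dim F=\infty$, let $q(F)\in[2,\infty]$ be the infimum of these $q$. Otherwise let $q(F)=1$. In both cases, for $q(F)<q<\infty$,
\begin{equation}\label{orlicz}
\Big(\sum_i\|y_i\|^q\Big)^{1/q}\le c\max_{|\alpha_i|\le1}\Big\|\sum_i\alpha_iy_i\Big\|.
\end{equation}
If \eqref{orlicz} holds with $q=2$, then $F$ is said to have the \emph{Orlicz property}. We shall use three published results.

\begin{itemize}
\item[\bf(F1)] (Maurey and Pisier \cite{MP}.) If $\dim F=\infty$ and $q=q(F)$, then for every $N$ the real space underlying $F$ contains a $2$-isomorphic copy of $\ell^q_N$. Extending complex linearly, we obtain for each finite group $G$ an operator $\iota:L^q(G)\to F$ with $\|\iota\|\le4$ and $\|\iota h\|\ge\|h\|_q$ for real $h$.
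\item[\bf(F2)] (Pisier \cite{P78}, Haagerup \cite{Haa}.) If $\Theta$ is a bounded operator from a $C^*$-algebra into a Hilbert space, there are states $\omega_1,\omega_2$ such that $\|\Theta b\|^2\le\|\Theta\|^2(\omega_1(b^*b)+\omega_2(bb^*))$ for all $b$.
\item[\bf(F3)] (Pisier \cite{P80}.) If $W$ has the approximation property and both $W$ and $W^*$ have cotype $2$, then $W$ is Hilbertian.
\end{itemize}

For scalar functions, the first case of the next lemma is contained in Pisier's factorization theorem \cite{P86}. We include his argument to show that it applies to functions with values in any Banach space.

\begin{lem}\label{lem:dom}
Assume that $p>q(F)$, or that $p=2$ and $E,F$ are Hilbertian. For each $M\in\DD(E,F)$ there are a constant $c$ and a probability measure $\nu$ on $[-r,0]$ such that
\begin{equation}\label{dom}
\|M\varphi\|^p\le c\int\|\varphi(\theta)\|^p\,d\nu(\theta),\qquad\varphi\in\CC(E).
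\end{equation}
Consequently, for $\tau>0$ and $x\in C([-r,\tau],E)$,
\begin{equation}\label{io}
\int_0^\tau\|Mx_t\|^p\,dt\le c\int_{-r}^\tau\|x(t)\|^p\,dt .
\end{equation}
\end{lem}

\begin{proof}
Let $q(F)<q<p$ and $M\neq0$. Consider the supremum of $(\sum_i\|M\varphi_i\|^q)^{1/q}$ over all finite families with $\sum_i\|\varphi_i(\theta)\|\le1$ for every $\theta$. It is finite by \eqref{orlicz}, and we scale $M$ so that it equals $1$. Choose such families $(\varphi_i^n)_i$, and $y_i^n\in F^*$ with $\sum_i\|y_i^n\|^{q'}=1$, so that the functionals
\[
\nu_n(h)=\sum_i\langle M(h\varphi_i^n),y_i^n\rangle,\qquad h\in\CC(\C),
\]
satisfy $\nu_n(1)\to1$. Since $\|\nu_n\|\le1$, a subsequence converges weak$^*$ to a probability measure $\nu$.

Let $\|\varphi\|_\infty\le1$ and $h=\|\varphi(\cdot)\|$. The function $\varphi$ together with the functions $(1-h)\varphi_i^n$ is again a family of the above kind. Hence $\|M\varphi\|^q+|\nu_n(1-h)|^q\le1$, and in the limit
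\[
\|M\varphi\|^q\le1-(1-\nu(h))^q\le q\,\nu(h).
\]
By homogeneity, $\|M\varphi\|\le q^{1/q}\|\varphi\|_\infty\,\nu(\{\varphi\ne0\})^{1/q}$ for all $\varphi\in\CC(E)$.

Now let $\int\|\varphi\|^pd\nu\le1$, and put $\varphi^{(j)}=\varphi/\max\{1,2^{-j}\|\varphi(\cdot)\|\}$. The difference $\varphi^{(j+1)}-\varphi^{(j)}$ is bounded by $2^j$ and vanishes outside a set of $\nu$-measure at most $2^{-jp}$. Since $\varphi^{(j)}=\varphi$ for large $j$,
\[
\|M\varphi\|\le1+q^{1/q}\sum_{j\ge0}2^{j(1-p/q)}<\infty .
\]
This proves \eqref{dom} in the first case.

In the second case we may assume that $E$ and $F$ are Hilbert spaces. Fix a unit vector $e\in E$ and apply (F2) to $\Theta b=M(b(\cdot)e)$ on $C([-r,0],\mathcal L(E))$. For $b(\theta)=\langle\cdot,e\rangle\varphi(\theta)$ we have $\Theta b=M\varphi$, and both $b^*b$ and $bb^*$ are at most $\|\varphi(\cdot)\|^2I$. Thus \eqref{dom} holds with $\nu(h)=\frac12(\omega_1+\omega_2)(hI)$.

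Finally, \eqref{io} follows from \eqref{dom} and Fubini's theorem.
\end{proof}

\section{Well-posedness of the state-delay equation}\label{sec:3}

We first reduce well-posedness to an estimate in which the memory no longer appears. On $\X_0=X\times L^p(\R_+,X)$, the operator
\[
\mathcal A^{\delta_0}=\begin{pmatrix}A&\delta_0\\a(\cdot)A&\frac d{ds}\end{pmatrix},\qquad D(\mathcal A^{\delta_0})=D(A)\times W^{1,p}(\R_+,X),
\]
generates a $C_0$-semigroup $T^{\delta_0}$; see \cite[Section VI.7]{EN} and \cite[Theorem 3.1]{EHB}. We write $Jx=(x,0)$ and $P(x,f)=x$.

\begin{lem}\label{lem:memory}
There is a constant $c$ such that, for all $g\in C([0,r],X)$,
\begin{align*}
|T^{\delta_0}*Jg|_r&\le c\,(|T*g|_r+|1*g|_r),\\
|T*g|_r&\le c\,(|T^{\delta_0}*Jg|_r+|1*g|_r).
\end{align*}
\end{lem}

\begin{proof}
By density we may take $g\in C^1$. Then $(x,v)=T^{\delta_0}*Jg$ is a classical solution. It is continuous in $D(A)\times W^{1,p}$, whose norm is equivalent to the graph norm by the open mapping theorem. The second row of the equation gives $v(t)=\int_0^ta(t-s+\cdot)Ax(s)\,ds$, so the first row reads $\dot x=Ax+a*Ax+g$.

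Put $\eta=1*Ax$. Integration, integration by parts and variation of constants give, respectively,
\begin{align*}
x&=\eta+a*\eta+1*g,\\
v(t)&=a(\cdot)\eta(t)+\int_0^ta'(t-s+\cdot)\eta(s)\,ds,\\
x&=T*g+T*(a(0)\eta+a'*\eta).
\end{align*}
Let $t\le r$. The first identity and Gronwall's lemma yield $|\eta|_t\le c(|x|_t+|1*g|_r)$. The other two then yield
\[
|v|_t\le c(|x|_t+|1*g|_r),\qquad |x-T*g|_t\le c\int_0^t|x|_s\,ds+c|1*g|_r .
\]
The second assertion is now immediate. The first follows from another application of Gronwall's lemma.
\end{proof}

\begin{prop}\label{prop:crit}
Let $L\in\DD(X,X)$. Equation \eqref{problem} is well-posed if and only if there is a constant $c$ such that
\begin{equation}\label{crit}
\Big\|\int_0^tT(t-s)LS(s)\varphi\,ds\Big\|\le c\|\varphi\|_p,\qquad 0\le t\le r,\ \varphi\in\CC_0(X).
\end{equation}
\end{prop}

\begin{proof}
The Banach space $\X_c=\{(\varrho^0,\varphi)\in\X_0\times\CC(X):P\varrho^0=\varphi(0)\}$ is densely and continuously embedded in $\X$. For $z=(\varrho^0,\varphi)\in\X_c$, Picard iteration gives a unique continuous solution of
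\begin{equation}\label{mild}
\varrho(t)=T^{\delta_0}(t)\varrho^0+\int_0^tT^{\delta_0}(t-s)JLx_s\,ds,
\end{equation}
where $x=P\varrho$ on $\R_+$ and $x_0=\varphi$. By uniqueness and Gronwall's lemma, $\mathfrak T^c(t)z=(\varrho(t),x_t)$ is a $C_0$-semigroup on $\X_c$. The Laplace transform $(\xi,\phi)$ of this orbit at a large real $\lambda$ satisfies
\[
\phi(\theta)=e^{\lambda\theta}\Big(P\xi+\int_\theta^0e^{-\lambda s}\varphi(s)\,ds\Big),\qquad
\xi=R(\lambda,\mathcal A^{\delta_0})(\varrho^0+JL\phi).
\]
For arbitrary $z\in\X$, these two equations say precisely that $(\xi,\phi)\in D(\AL)$ and $(\lambda-\AL)(\xi,\phi)=z$. Substituting the first into the second shows that they are uniquely and boundedly solvable once $\|R(\lambda,\mathcal A^{\delta_0})\|\|L\|<1$. Thus $R(\lambda,\AL)$ exists for large $\lambda$ and extends the Laplace transform of $\mathfrak T^c$.

By density and uniqueness of Laplace transforms, $\AL$ is therefore a generator if and only if the operators $\mathfrak T^c(t)$, $t\le r$, are uniformly bounded for the norm of $\X$. Since $\|x_t\|_p\le\|\varphi\|_p+r^{1/p}|\varrho|_r$, this is equivalent to
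\begin{equation}\label{apriori}
|\varrho|_r\le c\|z\|_{\X},\qquad z\in\X_c.
\end{equation}

The element of $\X_c$ with first component $\varrho^0$ and constant history has $\X_c$-norm at most $2\|\varrho^0\|$. Subtracting it from $z$, we see that \eqref{apriori} need only be tested on $z=(0,\varphi)$ with $\varphi\in\CC_0(X)$. For such $z$ put $g=LS(\cdot)\varphi$. As $\|x_s-S(s)\varphi\|_\infty\le|\varrho|_s$, equation \eqref{mild} gives
\[
|\varrho-T^{\delta_0}*Jg|_t\le c\int_0^t|\varrho|_s\,ds,\qquad t\le r.
\]
Hence $|\varrho|_r$ and $|T^{\delta_0}*Jg|_r$ are comparable. Moreover, by H\"older's inequality,
\begin{equation}\label{holder}
\Big\|\int_s^tg(u)\,du\Big\|=\Big\|L\int_s^tS(u)\varphi\,du\Big\|\le\|L\|(t-s)^{1/p'}\|\varphi\|_p .
\end{equation}
In particular $|1*g|_r\le c\|\varphi\|_p$, and Lemma \ref{lem:memory} shows that \eqref{apriori} and \eqref{crit} are equivalent.
\end{proof}

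\begin{theorem}\label{thm:positive}
If \eqref{cond} holds, then \eqref{problem} is well-posed for every generator $A$ on $X$ and every $L\in\DD(X,X)$.
\end{theorem}

\begin{proof}
Apply \eqref{io} to the extension of $\varphi\in\CC_0(X)$ by zero. This gives $\|LS(\cdot)\varphi\|_{L^p(0,r)}\le c\|\varphi\|_p$, which implies \eqref{crit}.
\end{proof}

\begin{remark}\label{rem:analytic}
If $T$ is analytic, then \eqref{problem} is well-posed for every $L\in\DD(X,X)$, whatever $X$ and $p$ are. Indeed, with $g=LS(\cdot)\varphi$ and $g_1=1*g$,
\[
(T*g)(t)=T(t)g_1(t)+\int_0^tAT(t-s)(g_1(s)-g_1(t))\,ds,
\]
and \eqref{crit} follows from \eqref{holder} and $\|AT(s)\|\le c/s$. On $\ell^\infty$ every generator is bounded \cite{Lotz}, although $q(\ell^\infty)=\infty$. So a converse of Theorem \ref{thm:positive} requires some hypothesis on $X$ that provides enough generators.
\end{remark}

We now turn to the converse. The obstructions are built on finite cyclic groups and then transferred to the delay interval.

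\begin{defi}
A pair $(E,F)$ is \emph{$p$-singular} if for every $\Gamma>0$ there are a finite cyclic group $G$, an operator $m:L^\infty(G,E)\to F$ and a function $\phi:G\to E$ such that
\[
\|m\|\le1,\qquad\|\phi\|_p\le1,\qquad\|m(\phi(\cdot+j))\|\ge\Gamma\quad\text{for all }j\in G.
\]
\end{defi}

If $(\C,F)$ is $p$-singular, then so is $(E,F)$ for every $E$: multiply $\phi$ by a unit vector and compose $m$ with a functional norming that vector.

\begin{lem}\label{lem:transfer}
If $(E,F)$ is $p$-singular, there is $M\in\DD_c(E,F)$ for which
\[
\mathcal N(M):=\sup\Big\{\int_0^rt\,\|MS(t)\varphi\|\,dt:\varphi\in\CC_0(E),\ \|\varphi\|_p\le1\Big\}=\infty .
\]
\end{lem}

\begin{proof}
Suppose not. As $\mathcal N$ is a supremum of continuous seminorms, the uniform boundedness principle gives $\mathcal N(M)\le c\|M\|$ on $\DD_c(E,F)$.

Take $G=\Z_N$, $m$ and $\phi$ as in the definition. Put $\ell=r/(2N)$, $\theta_i=-r+i\ell$ and
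\[
M\varphi=m\Big(\Big(\frac2\ell\int_{\theta_i}^{\theta_i+\ell/2}\varphi(\theta)\,d\theta\Big)_{0\le i<N}\Big).
\]
This operator has a step kernel and $\|M\|\le1$. Let $\varphi=\phi(i\bmod N)$ on $[\theta_i,\theta_{i+1})$ for $0\le i<2N$. Then $\|\varphi\|_p\le r^{1/p}$, and
\[
MS(t)\varphi=m(\phi(\cdot+j))\qquad\text{for }t\in[j\ell,j\ell+\ell/2],\ 0\le j<N.
\]
These $t$ fill a set of measure $r/4$, so $\int_0^rt\|MS(t)\varphi\|dt\ge\Gamma r^2/32$. Since $M$ is bounded on $L^p$, we may approximate $\varphi$ in $L^p$ by elements of $\CC_0(E)$. We obtain $\mathcal N(M)\ge\Gamma r^{2-1/p}/32$, a contradiction for large $\Gamma$.
\end{proof}

The endpoint $p=q(F)$ requires a superposition of operators that act at widely separated heights. In the scalar case, the outcome is a finite version of Zafran's multipliers of weak but not strong type \cite{Zaf}. Kernels with small Fourier transform were used for that purpose by Cowling and Fournier \cite{CF}.

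By a \emph{$Z$-valued convolution} on $G$ we mean an operator
\[
Vg(i)=\sum_{u\in G}g(i-u)\kappa(u),\qquad g:G\to\C,
\]
with kernel $\kappa:G\to Z$. Its norm from $L^\alpha(G)$ to $L^\beta(G,Z)$ is denoted by $\|V\|_{\alpha\to\beta}$.

\begin{lem}\label{lem:super}
Let $1<\gamma<\infty$ and let $Z$ be a Banach space. Suppose that for every $\epsilon>0$ and all large primes $n$ there is a $Z$-valued convolution $V$ on $\Z_n$ with $\|V\|_{\gamma\to\gamma}=1$ and $\|V\|_{\infty\to1}\le\epsilon$. Then for every $d$ there are $Z$-valued convolutions $V_1,\dots,V_d$ on a finite cyclic group $G$ with the following properties.
\begin{itemize}
\item[(i)] There is $g^0$ with $\|g^0\|_\gamma=1$ such that the functions $V_jg^0$ have disjoint supports and $\|V_jg^0\|_\gamma=1$.
\item[(ii)] For each $g$ with $\|g\|_\gamma\le1$ there are $g_1,\dots,g_d$ such that
\[
\sum_j\|V_jg_j\|_\gamma^\gamma\le1,\qquad\sum_j\|V_j(g-g_j)\|_1\le2 .
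\]
\end{itemize}
If $Z=\C$ and the given kernels are real, then the $V_j$ have real kernels.
\end{lem}

\begin{proof}
Let $b_0=1$. Given $b_{j-1}$, choose a new prime $n_j$ and a convolution $\tilde V_j$ on $\Z_{n_j}$, and then a number $b_j>b_{j-1}$, such that
\[
\|\tilde V_j\|_{\gamma\to\gamma}=1,\qquad b_{j-1}\|\tilde V_j\|_{\infty\to1}\le\frac1d,\qquad b_j^{1-\gamma}\|\tilde V_j\|_{1\to1}\le\frac1d .
\]
Choose further primes $l_1,\dots,l_d$ so that all $2d$ primes are distinct. Then $G=\prod_j(\Z_{n_j}\times\Z_{l_j})$ is cyclic. Let $V_j$ apply $\tilde V_j$ in the variable belonging to $\Z_{n_j}$ and translate by $1$ in the variable belonging to $\Z_{l_j}$. By Fubini's theorem, none of the three norms above is larger for $V_j$ than for $\tilde V_j$.

(i) Let $h_j$ be a unit vector of $L^\gamma(\Z_{n_j})$ at which $\tilde V_j$ attains its norm, and put $g^0=\bigotimes_j(h_j\otimes l_j^{1/\gamma}\one_{\{0\}})$. Then $\|g^0\|_\gamma=\|V_jg^0\|_\gamma=1$. On the support of $V_jg^0$, the coordinate in $\prod_i\Z_{l_i}$ is the $j$th unit vector. Hence the supports are disjoint.

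(ii) Put $g_j=g\one_{\{b_{j-1}<|g|\le b_j\}}$. These functions have disjoint supports, which gives the first inequality. The difference $g-g_j$ is the sum of a function bounded by $b_{j-1}$ and of $g\one_{\{|g|>b_j\}}$, whose $L^1$-norm is at most $b_j^{1-\gamma}$. Thus $\|V_j(g-g_j)\|_1\le2/d$.
\end{proof}

\begin{prop}\label{prop:singular}
\begin{itemize}
\item[(i)] If $p<q(F)$ or $p=q(F)>2$, then $(E,F)$ is $p$-singular for every $E$.
\item[(ii)] Let $X=L^\sigma(\Omega,W)$ be a Bochner space that is not Hilbertian. If $\sigma=2$, assume that $W$ has the approximation property. Then $(X,X)$ is $2$-singular.
\end{itemize}
\end{prop}

\begin{proof}
(i) We may take $E=\C$. As $q=q(F)>1$, the space $F$ is infinite-dimensional and we can use the operators $\iota$ of (F1). If $p<q$, take $G=\Z_N$, $m=\iota/4$ and $\phi=N^{1/p}\one_{\{0\}}$. Then $\|m(\phi(\cdot+j))\|\ge N^{1/p-1/q}/4$, which is unbounded in $N$.

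Now let $p=q>2$. For an odd prime $n$, let $V$ be the convolution on $\Z_n$ whose kernel is the Legendre symbol. Gauss sums give $\|V\|_{\infty\to1}\le\|V\|_{2\to2}=\sqrt n$. Testing on $\one_{\{0\}}$ gives $\|V\|_{p'\to p'}\ge(n-1)^{1/p'}$. Since $p'<2$, after normalization Lemma \ref{lem:super} applies with $\gamma=p'$ and real kernels. The sum $V=\sum_jV_j$ of the resulting operators satisfies
\[
\|V\|_{p'\to1}\le2+d^{1/p}\le 3d^{1/p},\qquad\|V\|_{p'\to p'}\ge d^{1/p'} .
\]
Its transpose $V'$ is a convolution with real kernel, with $\|V'\|_{\infty\to p}\le3d^{1/p}$ and $\|V'\|_{p\to p}\ge d^{1/p'}$. Taking a real or imaginary part, we find a real $\phi$ with $\|\phi\|_p\le1$ and $\|V'\phi\|_p\ge d^{1/p'}/2$. Put $m=\iota V'/(12d^{1/p})$. Then $\|m\|\le1$ and, because $V'$ commutes with translations,
\[
\|m(\phi(\cdot+j))\|\ge d^{1-2/p}/24\qquad\text{for all }j.
\]
This is unbounded in $d$.

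(ii) If $\sigma>2$, then $q(X)\ge\sigma>2$ and (i) applies. Let $\sigma\le2$.

Suppose that a space $Z$ fails the Orlicz property, and let $\epsilon>0$. There is a finite family $(z_u)$ with $\sum\|z_u\|^2=1$ and $\|\sum\alpha_uz_u\|\le\epsilon$ whenever $|\alpha_u|\le1$. Padding it with zeros, we get for every large $n$ a $Z$-valued convolution on $\Z_n$ with
\begin{equation}\label{block}
\|V\|_{\infty\to\infty}\le\epsilon,\qquad\|V\phi\|_2=\|\phi\|_2=1\quad\text{for }\phi=\sqrt n\,\one_{\{0\}}.
\end{equation}
We distinguish three cases.

\emph{Case 1: $X^*$ fails the Orlicz property.} By \eqref{block}, Lemma \ref{lem:super} applies with $Z=X^*$ and $\gamma=2$. Regard $V=(V_1,\dots,V_d)$ as a convolution whose kernel $\kappa$ takes values in $\ell^{\sigma'}_d(X^*)=(\ell^\sigma_d(X))^*$. For $\|g\|_2\le1$ we have
\[
Vg=(V_j(g-g_j))_j+(V_jg_j)_j.
\]
The first term has norm at most $2$ in $L^1(G,\ell^1_d(X^*))$, and the second has norm at most $1$ in $L^2(G,\ell^2_d(X^*))$. As $\sigma'\ge2$, it follows that $\|V\|_{2\to1}\le3$. Testing on $g^0$ gives $\|V\|_{2\to2}\ge\sqrt d$.

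Now $V$ is the adjoint of
\[
V'\phi(i)=\sum_u\langle\phi(i+u),\kappa(u)\rangle,\qquad\phi:G\to\ell^\sigma_d(X)\cong X.
\]
Hence $\|V'\|_{\infty\to2}\le3$ and $\|V'\|_{2\to2}\ge\sqrt d$, and $V'$ commutes with translations. Independent complex Gaussian variables give an isometric embedding of $L^2(G)$ into $L^\sigma(\Omega)$, hence into $X$. Composing it with $V'/3$ shows that $(X,X)$ is $2$-singular.

\emph{Case 2: $X^*$ has the Orlicz property and $X$ does not.} By \eqref{selfsim}, $X^*$ contains $\ell^{\sigma'}_d$ isometrically for every $d$. Its Orlicz property therefore forces $\sigma=2$. Take $Z=X$ in \eqref{block} and
\[
m=V/\epsilon:L^\infty(\Z_n)\to L^2(\Z_n,X)\cong X.
\]
Then $\|m\|\le1$ and $\|m(\phi(\cdot+j))\|=1/\epsilon$ for all $j$. So $(\C,X)$, and hence $(X,X)$, is $2$-singular.

\emph{Case 3: both spaces have the Orlicz property.} Again $\sigma=2$. For $Z=X$ and for $Z=X^*$ we then have $Z\cong L^2(\{\pm1\}^d,Z)$ isometrically. Apply the Orlicz property to the elements $\varepsilon_iz_i$ of the latter space. By the contraction principle, $Z$ has cotype $2$. Thus $W$ and $W^*$ have cotype $2$, and (F3) shows that $X=L^2(\Omega,W)$ is Hilbertian. This was excluded.
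\end{proof}

We can now prove the main result of the paper.

\begin{theorem}\label{thm:main}
Let $X=L^\sigma(\Omega,W)$ be a Bochner space. If $p=\sigma=2$, assume that $W$ has the approximation property. The following assertions are equivalent.
\begin{itemize}
\item[(i)] Equation \eqref{problem} is well-posed for every generator $A$ and every $L\in\DD(X,X)$.
\item[(ii)] It is well-posed for every generator $A$ of an isometric group and every $L\in\DD_c(X,X)$.
\item[(iii)] Either $p>q(X)$, or $p=2$ and $X$ is Hilbertian.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:positive}, only (ii)$\Rightarrow$(iii) remains. Suppose that (iii) fails. By Proposition \ref{prop:singular} and \eqref{selfsim}, the pair $(\hat X,X)$ is $p$-singular, where $\hat X=L^\sigma(\R,X)\cong X$. Lemma \ref{lem:transfer} gives $M\in\DD_c(\hat X,X)$ with $\mathcal N(M)=\infty$. We show that (ii) fails on $\hat X$ for the translation group $(T(t)h)(y)=h(y+t)$.

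If $M_0\in\DD_c(\hat X,X)$ has a step kernel $k$, extended by zero, define
\[
(L_{M_0}\varphi)(y)=\one_{[0,r]}(y)\int_{-r}^0k(\theta-y)\varphi(\theta)\,d\theta,\qquad\varphi\in\CC(\hat X).
\]
For $y\ge0$ this equals $M_0S(y)\varphi$, so $\|L_{M_0}\|\le r^{1/\sigma}\|M_0\|$. The kernel $\theta\mapsto\one_{[0,r]}k(\theta-\cdot)$ is norm continuous with values in $\mathcal L(\hat X)$. Hence $M_0\mapsto L_{M_0}$ extends to a bounded map from $\DD_c(\hat X,X)$ to $\DD_c(\hat X,\hat X)$.

Let $L=L_M$. For $\varphi\in\CC_0(\hat X)$, the function $L\varphi$ equals $MS(y)\varphi$ for $y\ge0$ and vanishes for $y<0$. Consequently, for $s\in[0,r]$ and almost every $t\in[0,r]$,
\[
(T(r-s)LS(s)\varphi)(t-r)=(LS(s)\varphi)(t-s)=\one_{\{s\le t\}}\,MS(t)\varphi .
\]
Integration in $s$ gives
\[
\Big(\int_0^rT(r-s)LS(s)\varphi\,ds\Big)(t-r)=t\,MS(t)\varphi .
\]
If \eqref{crit} held, H\"older's inequality would give $\mathcal N(M)<\infty$. By Proposition \ref{prop:crit}, $\AL$ is not a generator.
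\end{proof}

\begin{example}
We have $q(L^\sigma(\Omega))=\max\{2,\sigma\}$. On $X=L^\sigma(\R^2)$, $1\le\sigma<\infty$, the operator in the above proof can be taken to be $A=\partial/\partial y_1$. So this transport equation with memory is well-posed for every $L\in\DD(X,X)$ if and only if $p>\max\{2,\sigma\}$ or $p=\sigma=2$.
\end{example}

\section{A spectral criterion}\label{sec:4}

In this section $X$ is a Hilbert space and $A=iH$ with $H$ self-adjoint. Theorem \ref{thm:positive} covers $p\ge2$, so we assume $1<p<2$. Put
\[
\Pi_n=\one_{[n,n+1)}(H),\qquad\Sigma(A)=\{n\in\Z:\Pi_n\ne0\}.
\]
Following Rudin \cite{Rud}, a set $\Sigma\subset\Z$ is called a \emph{$\Lambda(p')$ set} if
\[
\Big\|\sum_{n\in\Sigma}\alpha_ne^{in\cdot}\Big\|_{L^{p'}(0,2\pi)}\le c\Big(\sum_n|\alpha_n|^2\Big)^{1/2}
\]
for all finitely supported $(\alpha_n)$. By duality, this is equivalent to
\begin{equation}\label{restr}
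\sum_{n\in\Sigma}\Big|\int_Ie^{-ins}h(s)\,ds\Big|^2\le c\|h\|_{L^p(I)}^2,\qquad h\in L^p(I),
\end{equation}
for $I=[0,2\pi]$. The estimate is invariant under translations of $I$. By a finite covering, any compact interval of positive length may therefore be used instead. It also extends to $X$-valued $h$: apply it to the coordinates $h_k$ in an orthonormal basis and use Minkowski's inequality $\sum_k\|h_k\|_p^2\le\|h\|_p^2$, valid for $p\le2$.

Choose unit vectors $e\in X$ and $e_n\in\Pi_nX$ for $n\in\Sigma(A)$, and set
\[
L_A\varphi=\sum_{n\in\Sigma(A)}\Big(\int_{-r}^0e^{-in\theta}\langle\varphi(\theta),e\rangle\,d\theta\Big)e_n .
\]
By Bessel's inequality, $L_A$ is bounded even on $L^2([-r,0],X)$.

\begin{theorem}\label{thm:Lambda}
Let $A$ be skew-adjoint on a Hilbert space $X$ and let $1<p<2$. The following assertions are equivalent.
\begin{itemize}
\item[(i)] Equation \eqref{problem} is well-posed for every $L\in\DD(X,X)$.
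\item[(ii)] It is well-posed for $L=L_A$.
\item[(iii)] $\Sigma(A)$ is a $\Lambda(p')$ set.
\end{itemize}
\end{theorem}

\begin{proof}
The difference $B=A-i\sum_nn\Pi_n$ is bounded. Removing it from $A$ changes $\AL$ by the bounded operator $(x,f,\varphi)\mapsto(Bx,a(\cdot)Bx,0)$. We may thus assume that $T(t)=\sum_ne^{int}\Pi_n$. The implication (i)$\Rightarrow$(ii) is trivial.

(ii)$\Rightarrow$(iii). Let $\varphi=he$, where $h$ is continuous and supported in $(-r/2,0)$. For $n\in\Sigma(A)$,
\begin{align*}
\Big\langle\int_0^rT(-s)L_AS(s)\varphi\,ds,e_n\Big\rangle
&=\int_0^r\int_{-r}^0e^{-in(s+\theta)}h(s+\theta)\,d\theta\,ds\\
&=\int_{-r/2}^0e^{-inu}(u+r)h(u)\,du .
\end{align*}
Since $T(r)$ is unitary, \eqref{crit} bounds the $\ell^2$-norm of these numbers by $c\|h\|_p$. On $I=[-r/2,0]$ the weight $u+r$ lies between $r/2$ and $r$. By density we obtain \eqref{restr} on $I$.

(iii)$\Rightarrow$(i). Fix $t\in[0,r]$ and $\varphi\in\CC_0(X)$, and put $\psi_n=\int_0^te^{-ins}S(s)\varphi\,ds\in\CC(X)$. Let $\nu$ be the measure given for $L$ by Lemma \ref{lem:dom} with exponent $2$. Then
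\begin{align*}
\Big\|\int_0^tT(t-s)LS(s)\varphi\,ds\Big\|^2
&=\sum_{n\in\Sigma(A)}\|\Pi_nL\psi_n\|^2\\
&\le c\int\sum_{n\in\Sigma(A)}\|\psi_n(\theta)\|^2\,d\nu(\theta).
\end{align*}
For each $\theta$, apply the $X$-valued form of \eqref{restr} on $[0,r]$ to $h(s)=\one_{[0,t]}(s)\varphi(s+\theta)$. It bounds the integrand by $c\|\varphi\|_p^2$. Thus \eqref{crit} holds.
\end{proof}

\begin{example}
Let $\mathcal P(A)$ be the set of all $p\in(1,\infty)$ for which \eqref{problem} is well-posed for every $L\in\DD(X,X)$ and every $a\in W^{1,p}(\R_+,\C)$.
\begin{itemize}
\item[(i)] For the vibrating string on $(0,\pi)$ with fixed ends, $\Sigma(A)=\Z\setminus\{0\}$. Dirichlet kernels show that this is not a $\Lambda(p')$ set for any $p'>2$. Hence $\mathcal P(A)=[2,\infty)$.
\item[(ii)] Let $1<p_0<2$. Bourgain \cite{Bou} proved that there is a $\Lambda(p_0')$ set $\Sigma$ that is not a $\Lambda(\gamma)$ set for any $\gamma>p_0'$. For $A=\operatorname{diag}(in)$ on $\ell^2(\Sigma)$ we get $\mathcal P(A)=[p_0,\infty)$.
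\item[(iii)] For $A=-i\partial_y^2$ on $L^2(0,\pi)$ with Dirichlet conditions, $\Sigma(A)$ is the set of positive squares. It is not a $\Lambda(4)$ set \cite{Rud}, so
\[
[2,\infty)\subset\mathcal P(A)\subset(4/3,\infty).
\]
Equality holds on the right if and only if the squares form a $\Lambda(\gamma)$ set for all $2<\gamma<4$. This question of Rudin is, to our knowledge, open. See \cite{Dem,Lew} for recent bounds at $\gamma=4$.
\end{itemize}
\end{example}

\section{Systems with input and output delays as regular systems}\label{sec:5}

Let $U$ and $Y$ be Banach spaces, and let
\[
L\in\DD(X,X),\quad K\in\DD(U,X),\quad C\in\DD(X,Y),\quad D\in\DD(U,Y).
\]
We consider the system
\begin{equation}\label{system}
\begin{cases}
\dot x(t)=Ax(t)+(a*Ax)(t)+Lx_t+Ku_t+f(t),&t\ge0,\\
x(0)=x,\quad x_0=\varphi,\quad u_0=\psi,\\
y(t)=Cx_t+Du_t,&t\ge0,
\end{cases}
\end{equation}
on the state space $\tilde\X=\X\times L^p([-r,0],U)$ used in \cite{EHB}.

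By \emph{continuous data} we mean $(\varrho^0,\varphi)\in\X_c$, where $\varrho^0=(x,f)$, together with $u\in C([-r,\infty),U)$ and $\psi=u_0$. For such data, equation \eqref{mild} with $Lx_s+Ku_s$ in place of $Lx_s$ has a unique continuous solution. It defines the state $w(t)=(\varrho(t),x_t,u_t)$ and the output $y$.

The system is \emph{well-posed} if there is a constant $c$ such that
\begin{equation}\label{wp}
\|w(\tau)\|_{\tilde\X}+\|y\|_{L^p(0,\tau)}\le c\big(\|w(0)\|_{\tilde\X}+\|u\|_{L^p(0,\tau)}\big)
\end{equation}
for all $\tau\in[0,r]$ and all continuous data. These data are dense in $\tilde\X\times L^p([0,\tau],U)$, and by uniqueness the solution maps are causal and time invariant. So \eqref{wp} says exactly that these maps extend to a well-posed linear system in the Salamon--Weiss sense \cite{Sta,Wei}. Such a system is \emph{regular}, with feedthrough $D_0$, if for each $v\in U$ the output $y_v$ produced by $w(0)=0$ and $u=\one_{\R_+}v$ satisfies
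\[
\lim_{\tau\to0}\frac1\tau\int_0^\tau y_v(t)\,dt=D_0v .
\]

\begin{theorem}\label{thm:regular}
Assume that $p>\max\{q(X),q(Y)\}$, or that $p=2$ and $X,U,Y$ are Hilbertian. Then \eqref{system} is well-posed and regular for all $A,L,K,C,D$. Its feedthrough is
\[
D_0v=\lim_{\tau\to0}D(h_\tau v),\qquad h_\tau(\theta)=\max\{0,1+\theta/\tau\}.
\]
If $D$ is a Riemann--Stieltjes integral with a continuous kernel $\mu^D$, then $D_0=0$.
\end{theorem}

\begin{proof}
Estimate \eqref{io} holds for all four delay operators. Using it for $L$ and $K$, we find for $t\le\tau\le r$ that
\[
\|\varrho(t)\|^p\le c\Big(\|w(0)\|^p+\|u\|_{L^p(0,\tau)}^p+\int_0^t\|\varrho(s)\|^p\,ds\Big).
\]
By Gronwall's lemma, $|\varrho|_\tau$, and hence $\|w(\tau)\|$, is bounded by the right-hand side of \eqref{wp}. Estimate \eqref{io} for $C$ and $D$ then bounds the output. This proves well-posedness.

Fix $v\in U$ and take $w(0)=0$ and $u^n(t)=\min\{nt,1\}v$ for $t\ge0$. These are continuous data, and their outputs $y^n$ converge to $y_v$ in $L^p(0,r)$ by \eqref{wp}. The corresponding solutions satisfy
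\[
|\varrho^n|_t\le c\int_0^t(|\varrho^n|_s+\|v\|)\,ds,\qquad t\le r,
\]
so $\|Cx_t^n\|\le ct\|v\|$, uniformly in $n$. Also $\frac1\tau\int_0^\tau u_t^n\,dt\to h_\tau v$ in $\CC(U)$. Therefore
\[
\Big\|\frac1\tau\int_0^\tau y_v(t)\,dt-D(h_\tau v)\Big\|\le c\tau\|v\|,\qquad0<\tau\le r .
\]

It remains to show that $D(h_\tau v)$ converges. Let $\tau_j\downarrow0$. The functions $h_{\tau_j}-h_{\tau_{j+1}}$ are nonnegative and their sum is at most $1$. For $q(Y)<q<\infty$, inequality \eqref{orlicz} gives
\[
\sum_j\|D(h_{\tau_j}v)-D(h_{\tau_{j+1}}v)\|^q<\infty .
\]
If $D(h_\tau v)$ were not Cauchy as $\tau\to0$, we could choose $(\tau_j)$ with infinitely many of these terms bounded away from zero. Hence the limit exists and the system is regular.

Finally, for a continuous kernel $\mu^D$, integration by parts gives
\[
D(h_\tau v)=\mu^D(0)v-\frac1\tau\int_{-\tau}^0\mu^D(\theta)v\,d\theta,
\]
which tends to zero.
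\end{proof}

\begin{theorem}\label{thm:converse}
Let $p\ne2$, let $X$ be a Bochner space, and let $U,Y$ be arbitrary Banach spaces. The following assertions are equivalent.
\begin{itemize}
\item[(i)] System \eqref{system} is well-posed and regular for all $A,L,K,C,D$.
\item[(ii)] It is well-posed for all $A$ and all $L,K,C,D$ in the respective classes $\DD_c$.
\item[(iii)] $p>\max\{q(X),q(Y)\}$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:regular}, only (ii)$\Rightarrow$(iii) remains. For $u=0$, estimate \eqref{wp} implies \eqref{apriori}. So $\AL$ is a generator for all $A$ and all $L\in\DD_c(X,X)$, and Theorem \ref{thm:main} gives $p>q(X)$.

Suppose that $p\le q(Y)$. Then $q(Y)\ge2$ and, since $p\ne2$, Proposition \ref{prop:singular}(i) applies to $(X,Y)$. Lemma \ref{lem:transfer} gives $C\in\DD_c(X,Y)$ with $\mathcal N(C)=\infty$. Take $L=K=D=0$, $u=0$, $\varrho^0=0$ and $\varphi\in\CC_0(X)$. Then $\varrho=0$ and $y(t)=CS(t)\varphi$, so \eqref{wp} implies $\mathcal N(C)<\infty$. This is a contradiction.
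\end{proof}

\begin{remark}
The last paragraph uses nothing about $X$ or $A$. Thus, for $p\ne2$, the condition $p>q(Y)$ is necessary for every space $X$ and every single generator, including the analytic ones of Remark \ref{rem:analytic}.
\end{remark}

\end{document}
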